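\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\bm{\alpha}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{technicallemma}{Technical lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Distribution-Preserving Guarantee\\ for F3I Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F3I algorithm of Bordoloi, R\'eda, Bej and Wolkenhauer imputes missing values by learning nearest-neighbor weights online. Its main guarantee bounds the regret measured with the kernel density of the complete data, which the algorithm never sees. However, the original argument is long: it goes through a Hessian computation, a cubic condition on the bandwidth, a uniform comparison of two densities, and a separate subgaussian analysis of each missingness mechanism. We replace these steps with two elementary lemmas. First, completing a square shows that the gradient computed by F3I is already an approximate supergradient of the complete-data objective. Second, one exponential moment bounds the error for all three mechanisms. The resulting bound holds for every bandwidth and needs no norm constraint on the data. Under the original assumptions, its constants are no larger than the original ones.
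\end{abstract}

\section{Introduction}

Incomplete data are usually imputed before a model is trained on them, and the model inherits any distortion introduced at that stage. It is therefore useful to know whether the imputed samples are plausible under the distribution of the complete data. The answer depends on why values are missing. In the terminology going back to Rubin~\cite{rubin}, missingness may be unrelated to the data (Missing-Completely-At-Random, MCAR), driven by observed values only (Missing-At-Random, MAR), or driven by the hidden values as well (Missing-Not-At-Random, MNAR).

Bordoloi, R\'eda, Bej and Wolkenhauer~\cite{f3i} address this question for their algorithm, Fast Iterative Improvement for Imputation (F3I). They consider $N$ Gaussian samples with $F$ features and one mechanism of each type. Their main result~\cite[Theorem~4.4]{f3i} says that, with probability at least $1-1/N$, the regret of F3I on the complete-data objective after $t$ rounds is at most
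\[
C^{\mathrm{AH}}_G\sqrt t+H^{\mathrm{miss}}h^{-1}t,\qquad H^{\mathrm{miss}}=\mathcal O(F+\ln N).
\]
Here $C^{\mathrm{AH}}_G$ is the regret constant of the online learner, and the bandwidth $h$ is taken large enough to make the algorithm's objective concave. This paper gives a short proof of that theorem.

\section{Related work}

The only earlier argument that we know for the theorem is the one in~\cite{f3i}. It first studies the Hessian of the algorithm's objective $G$ to obtain concavity (Appendix~C there), so that the regret on $G$ can be linearized and bounded through AdaHedge~\cite{adahedge}. It then controls the distances between imputed and true samples by working out the law of the error under each mechanism and applying Bernstein's inequality (Appendix~G). Finally, it passes from $G$ to the complete-data objective $G_\star$ by comparing two kernel densities uniformly on $\mathbb R^F$ (Appendix~E). That comparison invokes the inequality $\norm{\bm x-\bm a}^2-\norm{\bm x-\bm b}^2\le\norm{\bm a-\bm b}^2$, which fails, for instance, at $(x,a,b)=(2,0,1)$. We keep from~\cite{f3i} the use of AdaHedge on linear gains and the reduction to distances between samples, but we rely on none of its lemmas.

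Our ingredients have well-known precedents. Linearizing the regret is standard in online convex optimization~\cite{zinkevich}. Allowing an additive error in the gradient inequality is the viewpoint of approximate subgradients and inexact oracles~\cite{devolder}. The formula for the gradient of a kernel log-density is the mean-shift identity~\cite{fukunaga}. Closest to our first lemma, Bardet, Gozlan, Malrieu and Zitt~\cite[Section~2.2]{bardet} write the log-density of a Gaussian mixture with bounded centers as a concave quadratic plus a Lipschitz function. They use this, with a trick due to Miclo, to prove functional inequalities when the mixture is not log-concave. We exploit the same structure with two different sets of centers.

Our second lemma is a Chernoff bound. It controls an observed entry by dividing a Gaussian expectation by the probability of being observed, a standard step that Guan~\cite{guan} also applies to a related MNAR mechanism.

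\subsection{Contributions}

Section~\ref{sec:algo} recalls the model and the algorithm. In Section~\ref{sec:theory}, we prove the regret bound by linearizing $G_\star$ directly with the gradient of $G$. The regret on $G$ never appears, so we need neither concavity nor a comparison of the values of the two densities. The bound on the mean squared error from~\cite{f3i} comes as a by-product. Section~\ref{sec:joint} adds a convex downstream loss. The two lemmas are proved in full in Appendix~\ref{app:lemmas}. The only result that we import is the regret bound of AdaHedge, which defines $C^{\mathrm{AH}}_G$ and is also imported in~\cite{f3i}.

\subsection{Notation}

There are $N$ samples, $F$ features and $K$ neighbors, with $N\ge K\ge2$. We write $\triangle_K$ for the probability simplex in $\mathbb R^K$ and $\norm{\cdot}$ for the Euclidean norm. A matrix $Y$ has rows $\bm y_i$ and entries $y_{if}$. The complete data matrix is $X^\star\in\mathbb R^{N\times F}$. The mask $M$ has $m_{if}=1$ when $x^\star_{if}$ is missing and $m_{if}=0$ otherwise. Finally, $P_i\triangleq\operatorname{diag}(m_{i1},\dots,m_{iF})$ projects onto the missing coordinates of sample~$i$.

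\section{The F3I algorithm}\label{sec:algo}

The model, the objectives and the algorithm in this section are those of~\cite{f3i}.

\subsection{Theoretical assumptions}\label{sec:assumptions}

\begin{assumption}{\textnormal{Gaussian data.}}\label{as:gauss}
The entries of $X^\star$ are independent, with $x^\star_{if}\sim\mathcal N(\mu_f,\sigma^2)$ for some $\bm\mu\in\mathbb R^F$ and $\sigma>0$.
\end{assumption}

\begin{assumption}{\textnormal{Missingness mechanism.}}\label{as:mask}
Given $X^\star$, the entries of $M$ are independent, and the probabilities $p_{if}\triangleq\mathbb P(m_{if}=1\mid X^\star)$ follow one of three models.
\begin{itemize}
\item MCAR: $p_{if}$ is a constant in $(0,1)$.
\item MAR: for a fixed set of features $\mathcal F_o$, we have $p_{if}=0$ if $f\in\mathcal F_o$, and otherwise $p_{if}$ is a function of $f$ and $(x^\star_{ig})_{g\in\mathcal F_o}$.
\item MNAR (Gaussian self-masking~\cite{neumiss}): $p_{if}=\kappa_f\exp(-(x^\star_{if}-\mu_f)^2/\sigma^2)$ with $\kappa_f\in(0,1)$.
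\end{itemize}
\end{assumption}

These are Assumptions~B.1--B.4 of~\cite{f3i}. As in the computations of that paper, all probabilities refer to the law of $(X^\star,M)$ that they define.

Two further conditions are placed there on the realized data. Assumption~B.5 asks for at least $K$ observed entries per column, so that the algorithm can be initialized. To have it defined on every outcome, we initialize the missing entries of any column $f$ that violates this condition to $\mu_f$. This convention has no effect when B.5 holds. Assumption~B.6 asks that all observed and imputed samples have norm at most~$1$. We use it only to compare constants in Remark~\ref{rem:constants}.

\subsection{The objective function}\label{sec:objective}

The initial matrix $X^0$ is the uniform $K$-nearest neighbor imputation~\cite{knn}. It keeps the observed entries and replaces a missing entry $(i,f)$ with the average of $K$ observed entries of column $f$, which we call its \emph{donors}. They come from the rows nearest to row $i$, with distances computed on jointly observed features and ties broken by a fixed rule. In particular,
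\begin{equation}\label{eq:donors}
\text{the donor positions for row $i$ depend only on $M$ and the columns observed in row $i$.}
\end{equation}

Given a current imputation $Y$, let $n(i,1),\dots,n(i,K)$ index the $K$ rows of $X^0$ nearest to $\bm y_i$, by increasing Chebyshev distance. A weight vector $\al\in\triangle_K$ updates that row to
\begin{equation}\label{eq:impute}
\bm y_i(\al)\triangleq(I-P_i)\bm y_i+P_i\sum_{k\le K}\alpha_k\,\bm x^0_{n(i,k)},
\end{equation}
which is affine in $\al$. For a bandwidth $h>0$, a regularization factor $\eta\ge0$ and $\circ\in\{0,\star\}$, set
\[
D_\circ(\bm x)\triangleq\frac{1}{N(\sqrt{2\pi}h)^{F}}\sum_{j\le N}e^{-\norm{\bm x-\bm x^\circ_j}^2/(4h)},
\qquad
G_\circ(\al,Y)\triangleq\frac1N\sum_{i\le N}\ln\frac{D_\circ(\bm y_i(\al))}{D_\circ(\bm y_i)}-\eta\norm{\al}^2 .
\]
The algorithm can compute $G\triangleq G_0$, whereas it is judged on $G_\star$.

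\subsection{The online procedure}

In round $s\ge1$, AdaHedge proposes $\al^s\in\triangle_K$. F3I forms the matrix $X^s$ with rows $\bm x^{s-1}_i(\al^s)$ and gives AdaHedge the gain vector $\bm g_s\triangleq\nabla_{\al}G(\al^s,X^{s-1})$. Our bounds hold for all rounds simultaneously, so the stopping rule plays no role.

Let $\delta_t\triangleq\max_{s\le t}\max_{k,q\le K}(g_{s,k}-g_{s,q})$. On every sequence of gain vectors, AdaHedge satisfies
\begin{equation}\label{eq:ah}
\max_{\al\in\triangle_K}\sum_{s\le t}\ip{\al-\al^s}{\bm g_s}
\le\delta_t\min\Big\{t,\ \sqrt{t\ln K}+\tfrac{16}{3}\ln K+2\Big\}\triangleq C^{\mathrm{AH}}_G\sqrt t .
\end{equation}
The first bound in the minimum holds for any learner. The second is the worst case of~\cite[Theorem~8]{adahedge}, combined with the invariance of AdaHedge under rescaling of the losses and their translation in each round. Separating the cases $t\le\ln K$ and $t>\ln K$ gives $C^{\mathrm{AH}}_G\le9\delta_t\sqrt{\ln K}$.

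\section{Theoretical guarantees of F3I}\label{sec:theory}

The randomness of the data enters through a single event. Let $B$ be the closed ball with center $\bm\mu$ and radius $r$, where
\begin{equation}\label{eq:r}
r^2\triangleq4\sigma^2\big(F\ln5+\ln(2N^2)\big),
\end{equation}
and let $\mathcal E$ be the event that all rows of $X^\star$ and $X^0$ lie in $B$. Technical lemma~\ref{lem:ball} (proven below) shows that $\mathbb P(\mathcal E)\ge1-1/N$. This already gives the rate of~\cite[Theorem~4.2]{f3i} for fixed $\sigma$.

\begin{theorem}{\textnormal{Bound on the mean squared error.}}\label{thm:mse}
Under Assumptions~\ref{as:gauss}--\ref{as:mask}, with probability at least $1-1/N$, for all $t\ge1$,
\[
\frac1{NF}\sum_{i\le N}\norm{\bm x^t_i-\bm x^\star_i}^2\le\frac{4r^2}{F}=\mathcal O\Big(\sigma^2+\sigma^2\frac{\ln N}{F}\Big).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:impute}, $\bm x^t_i-\bm x^\star_i=P_i(\bm z-\bm x^\star_i)$ for a convex combination $\bm z$ of rows of $X^0$. On $\mathcal E$, both $\bm z$ and $\bm x_i^\star$ lie in $B$.
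\end{proof}

We now turn to the main result, on the preservation of the data distribution.

\begin{definition}{\textnormal{Regret on the complete-data objective.}}
For $t\ge1$,
\[
\mathcal R(t)\triangleq\max_{\al\in\triangle_K}\sum_{s\le t}\big(G_\star(\al,X^{s-1})-G_\star(\al^s,X^{s-1})\big).
\]
\end{definition}

\begin{theorem}{\textnormal{Regret of F3I at every bandwidth.}}\label{thm:main}
Under Assumptions~\ref{as:gauss}--\ref{as:mask}, with probability at least $1-1/N$, simultaneously for all $h>0$, $\eta\ge0$ and $t\ge1$,
\[
\mathcal R(t)\le C^{\mathrm{AH}}_G\sqrt t+H^{\mathrm{miss}}h^{-1}t,
\qquad\text{where }H^{\mathrm{miss}}\triangleq r^2=\mathcal O\big(\sigma^2(F+\ln N)\big).
\]
\end{theorem}

\begin{proof}
By Technical lemma~\ref{lem:ball}, it suffices to argue on $\mathcal E$. Fix $s\le t$ and $\al\in\triangle_K$, and put $\bm u_i\triangleq\bm x^{s-1}_i(\al)$ and $\bm v_i\triangleq\bm x^{s-1}_i(\al^s)$. Since the update~\eqref{eq:impute} is affine, the chain rule gives
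\begin{equation}\label{eq:chain}
\ip{\al-\al^s}{\bm g_s}=\frac1N\sum_{i\le N}\ip{\bm u_i-\bm v_i}{\nabla\ln D_0(\bm v_i)}-2\eta\ip{\al-\al^s}{\al^s}.
\end{equation}
On the other hand, by definition,
\[
G_\star(\al,X^{s-1})-G_\star(\al^s,X^{s-1})=\frac1N\sum_{i\le N}\ln\frac{D_\star(\bm u_i)}{D_\star(\bm v_i)}-\eta\big(\norm{\al}^2-\norm{\al^s}^2\big).
\]
By Technical lemma~\ref{lem:square} (proven below), the $i$th logarithm is at most $\ip{\bm u_i-\bm v_i}{\nabla\ln D_0(\bm v_i)}+r^2/h$. Moreover, $\norm{\al}^2-\norm{\al^s}^2\ge2\ip{\al-\al^s}{\al^s}$. Hence
\begin{equation}\label{eq:step}
G_\star(\al,X^{s-1})-G_\star(\al^s,X^{s-1})\le\ip{\al-\al^s}{\bm g_s}+r^2/h .
\end{equation}
Summing over $s\le t$ and applying~\eqref{eq:ah} completes the proof.
\end{proof}

Theorem~\ref{thm:main} applies in particular to any bandwidth that makes $G$ concave, so it contains~\cite[Theorem~4.4]{f3i}. The next remark checks that the explicit constants in the appendices of that paper are recovered as well.

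\begin{remark}{\textnormal{Constants under the norm assumption.}}\label{rem:constants}
Suppose that, in addition, the rows of every $X^s$, $s\ge0$, have norm at most $1$, as in Assumption~B.6 of~\cite{f3i}. Then $\norm{\bm u_i-\bm v_i}\le2$ by~\eqref{eq:impute}. The second bound in Technical lemma~\ref{lem:square} therefore lets us replace $r^2$ with $2r$ in~\eqref{eq:step}, and the theorem holds with
\[
H^{\mathrm{miss}}=2r=\mathcal O\big(\sigma\sqrt{F+\ln N}\big).
\]
As $N\ge2$, both $\ln5$ and $\ln(2N^2)$ are at most $3\ln N$. Thus, for any $\tau\ge\sigma$,
\[
2r\le\sigma\sqrt{96F\ln N}\le\tau^2F+6\ln N\Big(1+\sqrt{1+8\tau^2F/(3\ln N)}\Big).
\]
With $\tau=\sigma\sqrt{1+1/K}$, the right-hand side is the value of $H^{\mathrm{miss}}$ in~\cite[Appendices~E and~G]{f3i}.

Likewise, the bound~\eqref{eq:ah} is below the value $2\delta_t\sqrt{t\ln K}+16\delta_t(2+\frac13\ln K)$ used there for $C_G^{\mathrm{AH}}\sqrt t$. Finally, \eqref{eq:shift} below gives $\norm{\nabla\ln D_0(\bm v_i)}\le1/h$. Subtracting the instances of~\eqref{eq:chain} at two vertices of $\triangle_K$ then gives $\delta_t\le2/h+2\eta$, so that $C^{\mathrm{AH}}_G\le18(h^{-1}+\eta)\sqrt{\ln K}$ uniformly in $t$.
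\end{remark}

\section{Joint training with a downstream task}\label{sec:joint}

Since~\eqref{eq:step} is a gradient inequality, a convex loss can be added to it. Let $\ell_1,\dots,\ell_N$ be convex differentiable functions on $\mathbb R^F$, for instance the log losses of a fixed linear classifier on the $N$ labels. Following~\cite[Section~5]{f3i}, for $\beta\in[0,1]$ and $\circ\in\{0,\star\}$, define
\[
\mathcal G_\circ(\al,Y)\triangleq(1-\beta)G_\circ(\al,Y)-\frac\beta N\sum_{i\le N}\ell_i(\bm y_i(\al)).
\]

\begin{corollary}{\textnormal{Regret on the joint objective.}}\label{cor:joint}
Run F3I with the gain vectors $\nabla_{\al}\mathcal G_0(\al^s,X^{s-1})$, and let $C^{\mathrm{AH}}_{\mathcal G}$ be the corresponding constant in~\eqref{eq:ah}. Under Assumptions~\ref{as:gauss}--\ref{as:mask}, with probability at least $1-1/N$, for all $t\ge1$,
\[
\max_{\al\in\triangle_K}\sum_{s\le t}\big(\mathcal G_\star(\al,X^{s-1})-\mathcal G_\star(\al^s,X^{s-1})\big)\le C^{\mathrm{AH}}_{\mathcal G}\sqrt t+(1-\beta)H^{\mathrm{miss}}h^{-1}t .
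\]
\end{corollary}

\begin{proof}
On $\mathcal E$, inequality~\eqref{eq:step} holds however $\al^s$ was chosen. Multiply it by $1-\beta$ and add the gradient inequality at $\al^s$ for the concave function $\al\mapsto-\frac\beta N\sum_i\ell_i(\bm x_i^{s-1}(\al))$. Then sum over $s$ and apply~\eqref{eq:ah} to the new gains.
\end{proof}

\section{Limitations}

First, as in~\cite{f3i}, the bound has a term linear in $t$, and this term does not reflect any learning. Indeed, on $\mathcal E$, equation~\eqref{eq:impute} gives $\norm{\bm v_i-\bm\mu}\le\sqrt2\,r$, so that $\ln(D_\star(\bm u_i)/D_\star(\bm v_i))\le(1+\sqrt2)^2r^2/(4h)$. Hence an arbitrary sequence of weights already satisfies $\mathcal R(t)\le(\frac32r^2h^{-1}+\eta)t$. Second, we retain the model with independent Gaussian features. Third, Corollary~\ref{cor:joint} uses the plain gradient of the joint objective. We make no claim about the separate variant with gradient surgery in~\cite[Theorem~5.1]{f3i}.

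\section{Discussion}

The guarantee for F3I rests on one fact: the true and the initially imputed samples lie in a common ball of radius $r$. The lack of concavity and the substitution of $D_0$ for $D_\star$ then cost at most $r^2/h$ per round in total. Nothing else about the data is used, so the bound carries over to any data distribution, missingness mechanism or initial imputer for which such a ball can be found. In particular, the guarantee places no restriction on the bandwidth, which can be chosen on statistical grounds, even after looking at the data.

\appendix

\section{Technical lemmas}\label{app:lemmas}

\begin{technicallemma}{\textnormal{The gradient of $\ln D_0$ is an approximate supergradient of $\ln D_\star$.}}\label{lem:square}
If all rows of $X^0$ and $X^\star$ lie in a ball of radius $r$, then for all $h>0$ and $\bm u,\bm v\in\mathbb R^F$,
\[
\ln\frac{D_\star(\bm u)}{D_\star(\bm v)}\le\ip{\bm u-\bm v}{\nabla\ln D_0(\bm v)}+\frac{\varepsilon}{h},
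\qquad\text{where }\varepsilon\triangleq\min\{r^2,\ r\norm{\bm u-\bm v}\}.
\]
\end{technicallemma}

\begin{proof}
Differentiating gives
\begin{equation}\label{eq:shift}
\nabla\ln D_0(\bm v)=\frac{\bm z-\bm v}{2h},
\end{equation}
where $\bm z$ is the average of the rows $\bm x^0_j$ with weights proportional to $e^{-\norm{\bm v-\bm x^0_j}^2/(4h)}$. In particular, $\bm z$ lies in the ball. Put $\bm d\triangleq\bm u-\bm v$. For each row $\bm y$ of $X^\star$, we have $\norm{\bm y-\bm z}\le2r$, and so
\[
\norm{\bm v-\bm y}^2-\norm{\bm u-\bm y}^2-2\ip{\bm d}{\bm z-\bm v}
=2\ip{\bm d}{\bm y-\bm z}-\norm{\bm d}^2
\le4r\norm{\bm d}-\norm{\bm d}^2\le4\varepsilon,
\]
where the last step uses $4r\norm{\bm d}-\norm{\bm d}^2=4r^2-(\norm{\bm d}-2r)^2$. Dividing by $4h$ and exponentiating yields
\[
e^{-\norm{\bm u-\bm y}^2/(4h)}\le e^{-\norm{\bm v-\bm y}^2/(4h)}\,\exp\big(\ip{\bm d}{\nabla\ln D_0(\bm v)}+\varepsilon/h\big).
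\]
Sum over the rows $\bm y$ of $X^\star$ and take logarithms.
\end{proof}

\begin{technicallemma}{\textnormal{The true and imputed samples lie in one ball.}}\label{lem:ball}
Under Assumptions~\ref{as:gauss}--\ref{as:mask}, with probability at least $1-1/N$, every row $\bm y$ of $X^\star$ and of $X^0$ satisfies $\norm{\bm y-\bm\mu}\le r$, where $r$ is given by~\eqref{eq:r}.
\end{technicallemma}

\begin{proof}
Let $\psi_f(x)\triangleq e^{(x-\mu_f)^2/(4\sigma^2)}$. This function is convex, is at least $1$, and has mean $\sqrt2$ under $\mathcal N(\mu_f,\sigma^2)$. We claim that each of the $2N$ rows $\bm y$ satisfies
\[
\E\,e^{\norm{\bm y-\bm\mu}^2/(4\sigma^2)}=\E\prod_{f\le F}\psi_f(y_f)\le5^F .
\]
Markov's inequality then gives $\mathbb P(\norm{\bm y-\bm\mu}>r)\le1/(2N^2)$, and a union bound concludes.

For a row of $X^\star$, the expectation equals $(\sqrt2)^F$. For row $i$ of $X^0$, let $O\triangleq\{f:m_{if}=0\}$, and condition on $M$ and on the columns of $X^\star$ indexed by $O$. By~\eqref{eq:donors}, this fixes the donor positions. The likelihood $\mathbb P(M\mid X^\star)$ involves only columns in $O$ under MCAR and MAR (where $\mathcal F_o\subseteq O$), and it has one factor per entry under MNAR. By Bayes' rule, the entries in the other columns therefore remain independent.

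Under MCAR and MAR, each donor keeps its Gaussian law. Under MNAR, it has that law conditioned on being observed, an event of probability $1-\kappa_f/\sqrt3>2/5$. In all cases, the conditional mean of $\psi_f$ at a donor is at most $\sqrt2/(2/5)=5/\sqrt2$. By convexity, the same bound holds at their average $x^0_{if}$. It also holds if $x^0_{if}=\mu_f$ by the convention of Section~\ref{sec:assumptions}. Multiplying over the conditionally independent columns $f\notin O$ and removing the conditioning, we obtain
\[
\E\prod_{f\le F}\psi_f(x^0_{if})
\le\Big(\frac5{\sqrt2}\Big)^{F}\,\E\prod_{f\in O}\psi_f(x^\star_{if})
\le\Big(\frac5{\sqrt2}\Big)^{F}\,\E\prod_{f\le F}\psi_f(x^\star_{if})=5^F.\qedhere
\]
\end{proof}

\end{document}
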